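# Face-RTDP: Greedy Trials for Goal-POMDPs without a Depth Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Goal-POMDP, an agent with partial observations pays positive costs until it reaches a goal, which we assume is reachable from every state. Trial-based solvers act greedily on a lower bound and raise it at the beliefs they visit. With sawtooth or convex-hull interpolation such a trial may never end, so Goal-HSVI aborts trials at a precomputed depth. We ask what a trial must learn so that it never has to be aborted. For both interpolations, we obtain three results. (1) It is undecidable whether an unmodified trial ends. (2) With sampled observations, one extra update per step makes every trial reach the goal almost surely and makes the bounds at the initial belief converge. This update is made at the belief restricted to its $k$ likeliest states, for a random $k$. In the worst case, no value of $k$ can be left out. (3) If all these restrictions are updated, the expected cost of a trial converges almost surely to the optimum. For beliefs of bounded support size, the expected trial length is then polynomial in the model size and in the ratio of the largest optimal cost to the smallest step cost.

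## 1 Introduction

**Goal-POMDPs.** A partially observable Markov decision process (POMDP) describes an agent that controls a stochastic system without seeing its state. In a *Goal-POMDP*, the agent minimizes the expected undiscounted cost of reaching a goal [Bonet and Geffner, 2009]. Throughout, costs are positive and the goal is reachable from every state.

**Greedy trials.** Real-time dynamic programming (RTDP) plays the action that is best according to a lower bound, and updates the bound at the current state. Under full observation it has three guarantees: the bound stays valid, every trial reaches the goal, and the bound at the initial state converges to the optimal cost [Barto *et al.*, 1995; Bonet and Geffner, 2003]. The second guarantee lets an agent plan while it acts, since a real execution cannot be abandoned and restarted.

**Previous results.** RTDP-Bel [Bonet and Geffner, 2009] discretizes beliefs and loses validity and convergence. Heuristic search value iteration (HSVI) [Smith and Simmons, 2004; 2005] keeps a valid bound by interpolation, but its undiscounted trials can be infinite. One cause is its deterministic choice of observations [Smith, 2007]. Horák *et al.* [2018, Figure 3] found a second cause, which sampling does not remove: greedy *action* selection can avoid the goal forever. We call an infinite trial a *trap*.

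Their Goal-HSVI restores convergence by a closed list of histories and a depth limit computed from the cost of the uniform policy. Later solvers also limit the depth [Adalgeirsson and Breazeal, 2022; Ho *et al.*, 2024; Schutz *et al.*, 2025]. We know of no earlier Goal-POMDP algorithm with all three guarantees of RTDP.

**Our contributions.** In the example of Horák *et al.*, the beliefs approach a face of the simplex, and their limit is never updated. We ask whether this is the only way in which a greedy trial with sampled observations can fail. It is, and this leads to a simple repair.

1. Traps cannot be detected in advance (Theorem 1). However, almost surely, every trap has a boundary limit belief at which a Bellman error is never corrected (Theorem 2).
2. *Face-RTDP* adds one update per step, at a random truncation of the current belief. It has all three guarantees and uses no depth limit, closed list, grid or cost estimate. It works for all models and valid initializations exactly when every truncation size has positive probability (Theorem 3).
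3. When all truncations are updated, we bound the total expected cost of the trials explicitly (Theorem 4). The bound involves optimal costs rather than the cost of the uniform policy, and it is exponential only in the support size of beliefs.

**Related techniques.** Wray and Zilberstein [2017] truncate beliefs to save computation. Some HSVI variants enforce continuity by attaching Lipschitz cones to their points [Horák *et al.*, 2017; Fehr *et al.*, 2018], whereas we need no such constant. Charging an agent's cost to increases of its bound follows Korf [1990] and Efroni *et al.* [2020]. Absorbing errors in a fraction of the step cost is familiar from relaxed dynamic programming [Lincoln and Rantzer, 2006].

## 2 Goal-POMDPs and Greedy Trials

The non-goal states are $1,\dots,n$, the sets of actions and observations are finite, and observation $o_g$ announces the goal. For $o\ne o_g$, let $M_{a,o}(s,s')$ be the probability that action $a$ leads from $s$ to $s'$ and produces $o$. Sums over $o$ exclude $o_g$. We scale costs so that $1\le c(s,a)\le c_{\max}$.

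For a row vector $x\in\mathbb R_+^n$, put $|x|=\sum_s x(s)$ and $c(x,a)=\sum_s x(s)c(s,a)$. A *belief* is a vector with $|b|=1$, and $b_0$ is the initial belief. After playing $a$ in $b$, the agent sees $o$ with probability $|bM_{a,o}|$, and its new belief is $bM_{a,o}/|bM_{a,o}|$. Note that $\sum_o|xM_{a,o}|\le|x|$.

We extend value functions to $\mathbb R_+^n$ by $F(\lambda b)=\lambda F(b)$ and write

$$Q_F(x,a)=c(x,a)+\sum_oF(xM_{a,o}),\qquad TF(x)=\min_aQ_F(x,a).$$

The optimal cost $V^*$ is concave and satisfies $V^*=TV^*$. Let $C=\sup_bV^*(b)$. It is finite, because the uniform policy induces a finite absorbing Markov chain.

**Lower bound.** The algorithm stores a finite set $\Upsilon$ of pairs $(p,y)$ with $p\ne0$ and $0\le y\le V^*(p)$. A *corner* is a vector supported on one state. Initially, $\Upsilon$ consists of the unit vectors $\mathbf 1_s$ with *valid* values $0\le h(s)\le V^*(\mathbf 1_s)$.

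A *packing* of $x$ is a family of stored pairs $(p_i,y_i)$ with weights $\lambda_i\ge0$ such that $\sum_i\lambda_ip_i\le x$. Its value is $\sum_i\lambda_iy_i$. The *convex-hull* bound $L(x)$ is the largest value of a packing. The *sawtooth* bound [Hauskrecht, 2000] allows at most one $p_i$ that is not a corner. Results apply to both unless stated otherwise.

Any slack in a packing can be filled with corners. Hence some optimal packing is *exact*, meaning $\sum_i\lambda_ip_i=x$, and it can be taken to have at most $n+1$ terms. The function $L$ is continuous, it grows with $\Upsilon$, and $L\le V^*$. Joining packings gives

$$L\Big(\sum_ix_i\Big)\ge\sum_iL(x_i),\tag{1}$$

where for the sawtooth all but one of the nonzero $x_i$ must be corners. An *update* at $p$ adds $(p,TL(p))$ to $\Upsilon$. Its effect does not depend on the scale of $p$. We assume exact arithmetic and never delete pairs.

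**Upper bound.** For a stopping test, we keep the usual $\alpha$-vector bound $U\ge V^*$ [Smith and Simmons, 2004], initialized by the uniform policy as in Goal-HSVI. It is bounded on beliefs and never increases. An update at $b$ makes its value there at most $TU(b)$.

**Trials.** Number the steps $t=0,1,\dots$ consecutively across trials. Let $b_t$ and $L_t$ be the belief and the lower bound at the start of step $t$. Put $y_t=TL_t(b_t)$ and $L_\infty=\sup_tL_t$.

A *greedy trial* plays an action $a_t$ attaining $y_t$, updates both bounds at $b_t$, and samples the observation. It may make finitely many further lower-bound updates, and it is *plain* if it makes none. All lower-bound updates of step $t$ are computed from $L_t$. After $o_g$, a new trial starts at $b_0$.

Step $t\ge1$ is a *$\delta$-surprise* if $y_t>L_{t-1}(b_t)+\delta$. The next two lemmas reduce our task to counting surprises.

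**Lemma 1.** *Let $0<\delta<1$ and let $u$ be a stopping time. Given the past, the expected cost from step $u$ until the next $\delta$-surprise or the end of the trial is at most $y_u/(1-\delta)$.*

*Proof.* Let $I_{t+1}$ indicate that step $t+1$ continues the trial and is not a surprise. Given the past at step $t$,

$$\mathbb E[I_{t+1}y_{t+1}]\le\sum_oL_t(b_tM_{a_t,o})+\delta\le y_t-(1-\delta)\,c(b_t,a_t).$$

Sum over the steps in question, and use $y_t\ge0$ and monotone convergence. □

**Lemma 2.** *If every trial ends almost surely, then both bounds at $b_0$ converge to $V^*(b_0)$ almost surely.*

*Proof.* Call an action-observation history *recurrent* if it occurs in infinitely many trials. The empty history is recurrent. For each recurrent history $\sigma$, with belief $b_\sigma$, choose an action $\pi(\sigma)$ played there infinitely often. By the conditional Borel–Cantelli lemma, almost surely every possible non-goal observation then yields another recurrent history. Thus $\pi$ is a policy.

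Taking limits in the updates at these visits gives

$$L_\infty(b_\sigma)\ge Q_{L_\infty}(b_\sigma,\pi(\sigma)),\qquad U_\infty(b_\sigma)\le Q_{U_\infty}(b_\sigma,\pi(\sigma)),$$

where $U_\infty$ is the limit of the upper bounds. Unrolling the first inequality shows that the cost $V^\pi(b_0)$ is at most $L_\infty(b_0)$. In particular, $\pi$ reaches the goal almost surely. Since $U_\infty$ is bounded, unrolling the second gives $U_\infty(b_0)\le V^\pi(b_0)$. The claim follows from $L_\infty\le V^*\le U_\infty$. □

## 3 Traps of Greedy Trials

**Traps cannot be detected in advance.** One might hope to test a model for traps and impose a depth limit only when needed. No such test exists, either for plain trials or for *vanilla-HSVI*, that is, HSVI2 without discounting [Horák *et al.*, 2018, Algorithm 3].

Vanilla-HSVI takes $h$ from the fast informed bound and initializes $U$ by the policies that repeat one action. Its recursion follows greedy actions, updates both bounds on the way down and back, and returns on entering a belief with $U-L\le\epsilon$. It stops once this inequality holds at $b_0$ after a trial.

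**Theorem 1.** *There is a fixed Goal-POMDP model with one non-goal observation for which, given a rational $b_0$, both of the following are undecidable: whether the first plain trial with $h\equiv1$ ends, and whether vanilla-HSVI with $\epsilon=5$ stops.*

*Proof.* Fix a deterministic two-counter machine whose halting from a given configuration is undecidable [Minsky, 1967]. Each non-halting control state has either one increment transition, or a zero branch and a decrement branch. Give the halting state a formal transition $H$.

Encode a configuration as $v\in\mathbb Z^d$, $d\ge4$, consisting of a constant $1$, indicators of the control states, and the counters. Each transition $e\ne H$ acts as $v\mapsto vA_e$, where $A_e$ has entries in $\{-1,0,1\}$. For a transition $e$ with source $q$, let

$$\ell_e(v)=1-v(q)+g_e.$$

Here $g_e$ is the tested counter for a zero branch, $1/2$ for a decrement branch, and $0$ otherwise. This is a linear form with coefficients $\ell_{e,j}\in[-1,3/2]$. In every configuration, the enabled transition is the unique minimizer of $\ell_e(v)$.

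*The model.* We embed the matrices in stochastic ones in the manner of Turakainen [1969]. There are *work states* $(j,\sigma)$ for $j\le d$ and $\sigma=\pm1$, and three more states $z,f_1,f_2$. Let $\xi=10^{-3}$ and $\rho=\xi/(4d)$. Let $\nu$ spread mass $\xi$ evenly over the work states and mass $1-\xi$ evenly over $f_1,f_2$. The actions are as follows.

- Action $e\ne H$ moves $(i,\sigma)$ to $(j,\sigma')$ with probability $(2+\sigma\sigma'A_e(i,j))/(4d)$. State $z$ stays with probability $\rho$ and otherwise moves to a uniformly random work state.
- Action $H$ moves every work state according to $\nu$. State $z$ stays with probability $\rho$ and otherwise moves according to $\nu$.
- These *machine actions* fix $f_1$ and $f_2$. Each machine action $e$ costs $2+\sigma\ell_{e,j}/2\in[5/4,11/4]$ in $(j,\sigma)$, and $2$ elsewhere.
- Action *merge* moves every state to $f_1$. It costs $1$ in $f_1,f_2$, and $100$ elsewhere.
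- For each state $s$, the *exit* $r_s$ leads to the goal. It costs $1$ in $s$, and $100$ elsewhere.

Since $V^*(\mathbf 1_s)=1$ for all $s$, the fast informed bound gives $h\equiv1$. For an initial configuration $v_0$, let $\gamma=1/(2\max_jv_0(j))$ and set

$$b_0(z)=\tfrac12,\qquad b_0(j,\sigma)=\frac{1+\sigma\gamma v_0(j)}{4d}.$$

Define $D(b)_j=b(j,1)-b(j,-1)$. Omitting the observation index, we have

$$D(bM_e)=\frac{D(b)A_e}{2d}\quad(e\ne H),\qquad c(b,e)=2+\frac{\ell_e(D(b))}2.\tag{2}$$

*The simulation.* We claim that, until $H$ is played, $D(b_t)$ is a positive multiple of the $t$-th configuration, $b_t(z)=\rho^t/2$, and $b_t(f_1)=b_t(f_2)=0$. Assume this up to step $t$, and let $x=b_tM_e$ for any machine action $e$. Then

$$L_t(x)=1+\max\Big\{\sum_{u<t}\lambda_u(y_u-1)\ :\ \lambda\ge0,\ \sum_{u<t}\lambda_ub_u\le x\Big\},$$

with at most one nonzero weight for the sawtooth.

The constraint at $z$ reads $\sum_u\lambda_ub_u(z)\le\rho b_t(z)$. It does not depend on $e$, and it forces $\sum_u\lambda_u\le\rho$. All other constraints then hold, because $x$ gives mass at least $\rho$ to each work state. So $L_t(x)$ is the same for all machine actions, and it is at most $1+100\rho<2$.

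Machine actions therefore have $Q$-values below $5$. The other actions cost at least $50$, since no coordinate of $b_t$ exceeds $1/2$. By (2), the greedy action is the enabled transition, which proves the claim. If the machine runs forever, so does the trial.

If the machine halts, $H$ leads to a belief $b'$ with mass at least $0.998$ split evenly between $f_1$ and $f_2$. There, *merge* has $Q$-value at most $2.2$, and every other action at least $2.25$. The trial merges, plays $r_{f_1}$, and ends.

*Vanilla-HSVI.* From $b_t$ or $b'$, a policy that never merges keeps all belief coordinates at most $1/2$, so it costs at least $50$. The finite initial $\alpha$-vectors are those of the exits. An update at $b_t$ never selects *merge*, which is worse there than exiting. Hence $U\ge50$ on entry to each $b_t$ and to $b'$.

On the other hand, the plan $(H,\textit{merge},r_{f_1})$ shows that $L\le V^*<5$ at these beliefs. So the recursion follows the trial above, and it never returns if the machine runs forever.

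If the machine halts, the update at $b'$ adds the vector of $(\textit{merge},r_{f_1})$, and the recursion returns at $\mathbf 1_{f_1}$. The last update at $b_0$ gives $U(b_0)\le2.75+2.2<5$, and the algorithm stops. □

The simulation uses only $y_u\le100$. The trap thus persists even if each update stores the exact value $V^*(b_u)$. What matters is where the updates are made.

**Every trap has an uncorrected limit belief.** Call $p$ a *limit belief* if it is the limit of normalized vectors updated at steps $t_j\to\infty$. We first observe that updates on the face of $p$ correct the bound at $p$.

**Lemma 3.** *If beliefs $q_j\to p$ with $\operatorname{supp}q_j\subseteq\operatorname{supp}p$ are updated at steps $t_j\to\infty$, then $L_\infty(p)\ge TL_\infty(p)$.*

*Proof.* There are $\lambda_j\to1$ with $\lambda_jq_j\le p$. For fixed $u$ and large $j$, this gives $L_\infty(p)\ge\lambda_jTL_u(q_j)$. Let $j\to\infty$, using the continuity of $TL_u$, and then let $u\to\infty$. □

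**Theorem 2.** *For greedy trials with sampled observations, the following holds almost surely. If some trial never ends, then some limit belief $p$ satisfies $L_\infty(p)<TL_\infty(p)$. Every such $p$ has a zero coordinate.*

The difficulty is that $L_\infty$ can be discontinuous at the boundary, so values near $p$ need not approach $L_\infty(p)$. We control this by a maximum principle.

*Proof.* The last statement follows from Lemma 3. By Lemma 1, applied at every fixed step, a trap almost surely contains infinitely many $\frac12$-surprises. We show that this is impossible if $L_\infty\ge TL_\infty$ at all limit beliefs.

Normalize all pairs ever stored to have $|p|=1$, and let $\Omega$ be their closure, a compact set. We claim that

$$y\le L_\infty(p)\quad\text{for all }(p,y)\in\Omega.\tag{3}$$

Otherwise, for some $\theta>0$,

$$G=\max_{(p,y)\in\Omega}\big[y-(1+\theta)L_\infty(p)\big]>0.$$

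The maximum exists because $L_\infty$, a supremum of continuous functions, is lower semicontinuous.

For any vectors $x_j\to x$ and any steps $t_j$, we have

$$\limsup_jL_{t_j}(x_j)\le(1+\theta)L_\infty(x)+G|x|.\tag{4}$$

Indeed, take optimal exact packings of the $x_j$, padded with zero weights to $n+1$ terms. Pass to a subsequence that realizes the limit superior and along which all weights and pairs converge. The limits satisfy $(p_i,y_i)\in\Omega$, $\sum_i\lambda_ip_i=x$ and $\sum_i\lambda_i=|x|$. Hence

$$\sum_i\lambda_iy_i\le(1+\theta)\sum_i\lambda_iL_\infty(p_i)+G|x|.$$

Limits of corners are corners, and $L_\infty$ inherits (1), so (4) follows.

Let $(p,y)$ attain $G$. This pair was never stored, since $y>L_\infty(p)$. It is therefore a limit of pairs $(q_j,TL_{t_j}(q_j))$ with $t_j\to\infty$, and $p$ is a limit belief. Let $a$ attain $TL_\infty(p)$. Applying (4) to the vectors $q_jM_{a,o}$ gives

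$$\begin{aligned}y&\le c(p,a)+(1+\theta)\sum_oL_\infty(pM_{a,o})+G\\&=(1+\theta)TL_\infty(p)-\theta c(p,a)+G\\&\le(1+\theta)L_\infty(p)+G-\theta=y-\theta.\end{aligned}$$

This contradiction proves (3).

Finally, infinitely many surprises would give a subsequence of them with $(b_t,y_t)\to(p,y)\in\Omega$. Along it, $\liminf L_{t-1}(b_t)\ge L_u(p)$ for every fixed $u$. Thus $y\ge L_\infty(p)+\frac12$, contrary to (3). □

## 4 Face-RTDP

Lemma 3 and Theorem 2 suggest making updates on the face that the trial approaches. Section 4.1 does this with one extra update per step. Section 4.2 uses more updates and obtains an explicit bound.

### 4.1 Basic Algorithm

Order the states by decreasing $x(s)$, breaking ties by increasing index. The *truncation* $x^{(k)}$ keeps the first $k$ coordinates in this order and sets the others to zero. Thus $x^{(0)}=0$ and $x^{(n)}=x$.

Although the simplex has exponentially many faces, a belief near $p$ has its largest coordinates on the support of $p$. It therefore suffices to guess the size of that support. Algorithm 1 guesses it from a fixed distribution $\mu$ on $\{1,\dots,n-1\}$, for example the uniform one.

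```
1  b ← b0
2  repeat
3      a ← argmin_a Q_L(b, a)
4      draw k ~ μ independently of the past
5      Υ ← Υ ∪ { (p, TL(p)) : p ∈ {b, b^(k)} }
6      update U at b
7      play a and receive o
8      if o ≠ o_g then b ← b M_{a,o} / |b M_{a,o}|
9  until o = o_g
```

Algorithm 1: One trial of Face-RTDP. The bounds are kept between trials.

**Theorem 3.** *Let $n\ge2$.*

*(a) If $\mu(k)>0$ for all $1\le k<n$, then on every Goal-POMDP with $n$ non-goal states and every valid $h$, almost surely all trials end and both bounds at $b_0$ converge to $V^*(b_0)$.*

*(b) If $\mu(k)=0$ for some $1\le k<n$, then on some such Goal-POMDP with a valid $h$, the first trial never ends.*

*Proof.* (a) Let $\hat b_t^{(k)}$ be the normalization of $b_t^{(k)}$. By the conditional Borel–Cantelli lemma, the following holds almost surely for every $k$ and every open ball $B$ with rational center and radius. If $\hat b_t^{(k)}\in B$ at infinitely many steps, then it is updated at infinitely many of them. For $k=n$ this is automatic.

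Let $p$ be a limit belief, say $\hat b_{t_j}^{(l_j)}\to p$, and let $k=|\operatorname{supp}p|$. For large $j$ we have $l_j\ge k$, and the $k$ largest coordinates of $b_{t_j}$ are those in $\operatorname{supp}p$. Hence $\hat b_{t_j}^{(k)}\to p$.

It follows that, at steps tending to infinity, there are updates at beliefs $q_j\to p$ with at most $k$ nonzero coordinates. Eventually their support is that of $p$, so Lemma 3 gives $L_\infty(p)\ge TL_\infty(p)$. Theorem 2 and Lemma 2 complete the proof.

(b) We adapt the example of Horák *et al.* [2018]. Take one non-goal observation, a uniform $b_0$, and $h\equiv1$. Action $w$ costs $1$ and fixes states $1,\dots,k$. Every other state stays with probability $\rho=1/(4n)$ and otherwise moves to state $1$. For $i\le k$, action $r_i$ leads to the goal and costs $4n$ in state $i$ and $1$ elsewhere.

Suppose that only $w$ has been played before step $t$. Then $b_t(i)\ge1/n$ for $i\le k$, so each $r_i$ costs at least $4$. The stored pairs $(p,y)$ are of two kinds.

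- Initial corners and truncations of size below $k$ have $y\le|p|$. Indeed, such a truncation omits some state $i\le k$, and then $r_i$ costs $|p|$.
- Truncations of size above $k$, including the visited beliefs, have $p(k+1)\ge b_t(k+1)$ and $y\le4n$.

The belief $b_tM_w$ has mass $\rho b_t(k+1)$ at state $k+1$. So pairs of the second kind have total weight at most $\rho$ in any of its packings. Thus $Q_{L_t}(b_t,w)\le1+1+4n\rho=3$, and $w$ is played again. □

In case (a), the test $U(b_0)-L(b_0)\le\epsilon$ is almost surely met after finitely many steps, for every $\epsilon>0$. Face-RTDP thus also provides the certified approximation of Goal-HSVI.

### 4.2 Extension: Updating All Truncations

*Full Face-RTDP* replaces lines 4–5 by updates at all of $b^{(1)},\dots,b^{(n)}$, computed from the same $L$. Let $m\le n$ bound the support size of the reachable beliefs. Each step then makes at most $m$ distinct lower-bound updates.

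**Theorem 4.** *Run Full Face-RTDP with any valid $h$. For every $0<\delta<1$, the number of $\delta$-surprises over all trials is at most*

$$N_\delta=\frac{4C}{\delta}(nJ+1)^m,\qquad\text{where}\quad J=O\Big(\frac{C^3}{\delta^2}\log\frac{2nCc_{\max}}{\delta}\Big).$$

*The expected total cost of the first $K$ trials, and hence their expected total length, is at most*

$$\frac{K\,V^*(b_0)+C\,N_\delta}{1-\delta}.$$

*Almost surely, both bounds at $b_0$ converge to $V^*(b_0)$, and so does the expected cost of a trial given the preceding trials.*

The algorithm knows neither $C$ nor $\delta$. The key fact is that its updates preserve a modulus of continuity that does not deteriorate with time. For $0<\theta\le1$, define

$$\kappa=\frac{\theta}{8C},\quad\beta=\frac{\theta}{4\ln(n/\kappa)},\quad\eta_0=\frac{\theta}{4c_{\max}},\quad\tau=\eta_0e^{-C/\beta},\quad\varphi(\eta)=\beta\ln\Big(1+\frac\eta\tau\Big).$$

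Then

$$\varphi(\eta_0)\ge C,\qquad\varphi(n\eta/\kappa)\le\varphi(\eta)+\theta/4,\qquad\varphi(\tau)\le\theta/4.\tag{5}$$

Put $\Phi(w,d)=w\varphi(d/w)$ and $\Phi(0,0)=0$. Since $\varphi$ is concave and increasing with $\varphi(0)=0$, the function $\Phi$ is homogeneous, superadditive, and nondecreasing in both arguments.

**Lemma 4.** *In Full Face-RTDP, for all $t$ and all $0\le x'\le x$,*

$$TL_t(x)\le(1+\theta)\,TL_t(x')+\Phi(|x|,|x-x'|).$$

*Proof.* Assume the statement for all steps before $t$. Let $(p,y)$ be stored at the start of step $t$, and let $p'$ be a truncation of $p$. Then $p'$ has a stored value $y'$, taken to be $0$ if $p'=0$, such that

$$y\le(1+\theta)y'+\Phi(|p|,|p-p'|).\tag{6}$$

For an initial corner, this follows from $\varphi(1)\ge C$. Otherwise, $p$ and $p'$ are truncations of the same $b_u$ with $u<t$, and the induction hypothesis applies.

*Interpolation.* We show that for all $0\le x'\le x$,

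$$L_t(x)\le(1+\theta)L_t(x')+\Phi(|x|,|x-x'|)+\tfrac\theta2|x|.\tag{7}$$

Take an optimal exact packing $x=\sum_i\lambda_ip_i$ with positive weights. On the support of $x$, let $r(s)=x'(s)/x(s)$. Put $d_i=\sum_sp_i(s)(1-r(s))$, so that $\sum_i\lambda_id_i=|x-x'|$. Let $p_i'$ be the truncation that keeps the coordinates of $p_i$ exceeding $d_i/\kappa$, and let $y_i'$ be its value in (6).

A kept coordinate satisfies $p_i(s)(1-r(s))\le d_i<\kappa p_i(s)$, so $r(s)>1-\kappa$. Therefore $(1-\kappa)\sum_i\lambda_ip_i'\le x'$. This is also a sawtooth packing if the original one was, because a truncated corner is a corner or zero. Hence

$$L_t(x')\ge(1-\kappa)\sum_i\lambda_iy_i'\ge\sum_i\lambda_iy_i'-\kappa C|x|.$$

Moreover, $|p_i-p_i'|\le nd_i/\kappa$, so (5) and (6) give

$$y_i\le(1+\theta)y_i'+\Phi(|p_i|,d_i)+\tfrac\theta4|p_i|.$$

Multiply by $\lambda_i$ and sum. Superadditivity of $\Phi$ and $(1+\theta)\kappa C\le\theta/4$ yield (7).

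*Bellman update.* By homogeneity, let $|x|=1$, and put $\eta=|x-x'|$. If $\eta\ge\eta_0$, then $TL_t(x)\le C\le\varphi(\eta)$. Otherwise, let $a$ attain $TL_t(x')$. Apply (7) to $x'M_{a,o}\le xM_{a,o}$ and sum over $o$:

$$\begin{aligned}TL_t(x)&\le c(x',a)+c_{\max}\eta+(1+\theta)\sum_oL_t(x'M_{a,o})+\varphi(\eta)+\tfrac\theta2\\&=(1+\theta)TL_t(x')+\varphi(\eta)+\big[c_{\max}\eta+\tfrac\theta2-\theta c(x',a)\big].\end{aligned}$$

The bracket is at most zero, because $c_{\max}\eta\le\theta/4$ and $c(x',a)\ge|x'|\ge3/4$. □

*Proof of Theorem 4.* Take $\theta=\delta/(6C)$ and $J=\lceil\ln(n/\tau)/\theta\rceil$, which has the stated order. Define the *signature* of a belief $b$ as

$$\big\{\big(s,\lfloor\theta^{-1}\ln(1/b(s))\rfloor\big)\ :\ b(s)>\tau/n\big\}.$$

Reachable beliefs have at most $(nJ+1)^m$ signatures.

Suppose that $b_u$ and $b_t$ have the same signature and $t\ge u+2$. Let $p$ be the truncation of $b_u$ to the states in this signature, and let $y'=TL_u(p)$. Since $|b_u-p|\le\tau$, Lemma 4 and (5) give $y'\ge y_u-\theta C-\theta/4$. Also $e^{-\theta}p\le b_t$, and $(p,y')$ is stored by the start of step $t-1$. Thus

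$$L_{t-1}(b_t)\ge e^{-\theta}y'\ge y_u-3\theta C=y_u-\delta/2.$$

If step $t$ is a surprise, it follows that $y_t>y_u+\delta/2$. At surprises, $y_t$ lies in $(\delta,C]$. So each signature has at most $2C/\delta$ surprises at even steps, and at most as many at odd steps. This proves the bound $N_\delta$.

Cut the run at the starts of trials and at surprises. By Lemma 1, a piece that starts a trial has expected cost at most $V^*(b_0)/(1-\delta)$. Any other piece has expected cost at most $C/(1-\delta)$. This proves that trials end almost surely and gives the cost bound. Lemma 2 gives convergence of the bounds.

Finally, let $z_K$ be the expected number of $\delta$-surprises in trial $K$, given the preceding trials. Since $\mathbb E\sum_Kz_K\le N_\delta$, we have $z_K\to0$ almost surely. The conditional expected cost of trial $K$ lies between $V^*(b_0)$ and $(V^*(b_0)+Cz_K)/(1-\delta)$. Let $\delta$ tend to zero along a sequence. □

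For the sawtooth, a bound that is independent of the number of actions must have an exponent linear in the support size, wherever the updates are made.

**Proposition 1.** *Fix $n\ge3$. For each $C>2$, some Goal-POMDP with $n$ non-goal states and largest optimal cost $C$ forces every greedy sawtooth trial, started from valid corner values, to make $\Omega(C^{n-1})$ updates before it ends.*

*Proof.* Choose a set $P$ of $\Omega(C^{n-1})$ beliefs with coordinates at most $1/2$ and pairwise $\ell_1$-distances above $4/(C-1)$. Let $b_0\in P$, and use one non-goal observation. For each $p\in P$, an action of cost $1$ redraws the state from $p$. One exit to the goal costs $C$ everywhere. For each state $s$, another exit costs $1$ in $s$ and $2C$ elsewhere.

On $P$, all exits cost at least $C$. So the trial can end only when $L(p)\ge C-1$ for every $p\in P$. Unit corners have value at most $1$. An exact packing of $p$ that gives weight $\lambda$ to a normalized non-corner $q$ therefore has value at most $\lambda C+1-\lambda$. Hence $1-\lambda\le1/(C-1)$, and $\|p-q\|_1\le2/(C-1)$. Distinct members of $P$ thus need distinct stored points. □

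## 5 Conclusions

For Goal-POMDPs with positive costs and no dead-ends, we showed that traps are undecidable and yet, with sampled observations, have a single cause: an uncorrected limit belief on a face of the simplex. One update at a random truncation removes this cause and restores the guarantees of RTDP. Our results are theoretical, and we have not evaluated Face-RTDP on benchmarks. A convergence rate for the one-truncation version remains open, as does the exact exponent in Theorem 4.

## References

[Adalgeirsson and Breazeal, 2022] S. O. Adalgeirsson and C. Breazeal. B³RTDP: A belief branch and bound real-time dynamic programming approach to solving POMDPs. arXiv:2210.12556, 2022.

[Barto *et al.*, 1995] A. G. Barto, S. J. Bradtke, and S. P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72:81–138, 1995.

[Bonet and Geffner, 2003] B. Bonet and H. Geffner. Labeled RTDP: Improving the convergence of real-time dynamic programming. In *ICAPS*, 2003.

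[Bonet and Geffner, 2009] B. Bonet and H. Geffner. Solving POMDPs: RTDP-Bel vs. point-based algorithms. In *IJCAI*, 2009.

[Efroni *et al.*, 2020] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. In *NeurIPS*, 2020.

[Fehr *et al.*, 2018] M. Fehr, O. Buffet, V. Thomas, and J. Dibangoye. ρ-POMDPs have Lipschitz-continuous ε-optimal value functions. In *NeurIPS*, 2018.

[Hauskrecht, 2000] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 13:33–94, 2000.

[Ho *et al.*, 2024] Q. H. Ho, M. S. Feather, F. Rossi, Z. N. Sunberg, and M. Lahijanian. Sound heuristic search value iteration for undiscounted POMDPs with reachability objectives. In *UAI*, 2024.

[Horák *et al.*, 2017] K. Horák, B. Bošanský, and M. Pěchouček. Heuristic search value iteration for one-sided partially observable stochastic games. In *AAAI*, 2017.

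[Horák *et al.*, 2018] K. Horák, B. Bošanský, and K. Chatterjee. Goal-HSVI: Heuristic search value iteration for Goal-POMDPs. In *IJCAI*, pages 4764–4770, 2018.

[Korf, 1990] R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42:189–211, 1990.

[Lincoln and Rantzer, 2006] B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, 51:1249–1260, 2006.

[Minsky, 1967] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Schutz *et al.*, 2025] A. Schutz *et al.* A finite-state controller based offline solver for deterministic POMDPs. arXiv:2505.00596, 2025.

[Smith, 2007] T. Smith. *Probabilistic Planning for Robotic Exploration*. PhD thesis, Carnegie Mellon University, 2007.

[Smith and Simmons, 2004] T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. In *UAI*, 2004.

[Smith and Simmons, 2005] T. Smith and R. Simmons. Point-based POMDP algorithms: Improved analysis and implementation. In *UAI*, 2005.

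[Turakainen, 1969] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the AMS*, 21:303–309, 1969.

[Wray and Zilberstein, 2017] K. H. Wray and S. Zilberstein. Approximating reachable belief points in POMDPs. In *IROS*, 2017.
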